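# AQUa: How Fair Can Age Aware Federated Averaging Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with a reporting deadline $T$, fast clients report more often than slow ones and pull the global model towards their own data. The age weighted update (AWU) of Liyanaarachchi, Thilakarathna and Ulukus counters this by averaging the received gradients with weights proportional to a function $Q$ of the clients' ages. We ask how nearly equal the influences of $N$ clients can be made by averaging according to age, when their rates are unknown and at least $\lambda$. For AWU, every fixed bounded $Q$ leaves a bias that does not vanish as $N$ grows. The best $Q$ leaves a bias of order $N^{-2}$, and we find this function and the exact constant. We then construct a parameter-free averaging scheme that does far better, and prove a converse for all averaging schemes based on the current ages. Together, these show that ***the least achievable bias is $\exp(-\Theta(N\lambda T))$.***

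## 1 Introduction

In FL [1], a parameter server (PS) trains a global model by repeatedly averaging gradients computed by its clients. To avoid waiting for stragglers, the PS often closes each round at a deadline. The CAFe framework [2] analyzes this model for identical clients, and relates its convergence to the average age of the clients at the PS.

When the clients have different speeds, the deadline also changes which objective is minimized. For this case, [2] proposes AWU, in which each reporting client receives the score $Q(\text{age})$ and the scores are divided by their sum. The update is then an average of the received gradients. Hence, a client returning from a long outage cannot enlarge the learning rate, and the PS needs no record of the clients other than their ages. AWU is evaluated experimentally in [2], for one choice of $Q$.

This raises two questions. Can $Q$ be chosen so that all clients have the same influence? If not, does the limitation come from the ages or from the way they are turned into weights? ***We show that dividing by the sum is the bottleneck: the same ages support an average whose bias is exponentially small.***

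Our contributions are as follows:

- We determine the least bias of AWU over all functions $Q$. It is $(\frac{2}{3\sqrt3}+o(1))\rho^2/N^2$, where $\rho T$ is the largest possible gap between the average ages of two clients.
- We introduce the age quantile update (AQU). Its weights are nonnegative, sum to one, and depend only on the ages of the reporting clients. Its bias is at most $7e^{-cN\lambda T}$ for an absolute constant $c>0$.
- We prove that, for $N\lambda T\ge1$, every averaging scheme based on the current ages has bias at least $e^{-16N\lambda T}$. Thus, up to a constant factor, AQU needs the shortest possible deadline for a prescribed bias.

## 2 Related Work

Unequal participation is known to bias FL, and [3] bounds the resulting error through the total variation distance between the effective and intended client weights. Several methods remove the bias by going beyond an average of fresh gradients. MIFA [4] stores a gradient for every client. FedAU [5] uses unnormalized weights estimated from the whole participation history. The scheme of [6] multiplies each local update by the number of rounds since the client last participated. We use the identity behind this choice, namely that the multiplier has mean one per round. FedAVOT [7] does keep an average, but computes it from the availability distribution. Our setting is that of AWU, where the weights must sum to one and the rates are unknown.

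Normalization bias is also studied in importance sampling, where it has order $1/N$; see [8]. Theorem 2(b) below is a version of that expansion. A leave-one-out correction reduces the order to $1/N^2$ [9], and our optimal $Q$ resembles this correction. The new part of Theorem 2 is the sharp minimax result over all $Q$. Markov chain methods give geometrically decaying bias for bounded weights [10], but independent Metropolis–Hastings is not geometrically convergent for unbounded weights; see [8]. Ages are unbounded.

The integral defining AQU has the form of Owen's formula for the Shapley value [11]. When all its factors are nonnegative, it gives the selection probabilities of the permute-and-flip mechanism [12]. We integrate beyond that range, and Remark 2 shows why this is needed. Finally, contention resolution from samples [13] also selects among randomly active agents with unknown activation probabilities. Its guarantees are proportional to those probabilities, whereas we seek equal shares.

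## 3 System Model

There are $N\ge2$ clients, and the PS minimizes $F=\frac1N\sum_kF_k$, with minimizer $w^*$ and minimum $F^*$. The response time of client $k$ is exponential with an unknown rate $\lambda_k\in[\lambda,\infty]$, independently of the other clients and of the past. Client $k$ therefore belongs to the reporting set $S_t$ of round $t$ with probability

$$p_k=1-e^{-\lambda_kT}\in[p,1],\qquad p=1-e^{-\lambda T}.$$

We write $q_k=1-p_k$ and $q=1-p$, and call $(p_1,\dots,p_N)$ a *profile*. As in AWU, a round succeeds whenever $S_t\neq\emptyset$.

Let $R_k(t)\ge1$ be the number of rounds since the last report of client $k$ before round $t$. In the convention of [2], its age just before aggregation is $(R_k(t)+1)T$, so we simply call $R_k$ the age. We take the ages to be stationary, so that $\Pr(R_k=r)=p_kq_k^{r-1}$.

**Definition 1.** An *age rule* maps $(S,R_1,\dots,R_N)$ to a probability vector $\alpha$ supported on $S$, with $\alpha=0$ if $S=\emptyset$. It may depend on $N$, $\lambda$, $T$ and the client identities, but not on the profile.

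Starting from a deterministic $w_1$, the PS uses the stochastic gradients $\nabla\tilde F_k$ to set

$$w_{t+1}=w_t-\eta_t\sum_{k\in S_t}\alpha_k(t)\nabla\tilde F_k(w_t).$$

## 4 Influence and Bias Metrics

**Definition 2.** The *influence* of client $k$ and the *bias* of an age rule are

$$I_k=\mathbb E[\alpha_k\mid S\ne\emptyset],\qquad \beta=\sup_{p_1,\dots,p_N\in[p,1]}\ \sum_{k=1}^N\Big|I_k-\frac1N\Big|.$$

Our analysis uses the reported ages $Y_k=R_k\mathbf 1_{\{k\in S\}}$. They are independent across clients, and

$$\Pr(Y_k=r)=p_k^2q_k^{r-1}\ \ (r\ge1),\qquad \mathbb E[Y_k]=1,\qquad v_k:=\operatorname{Var}(Y_k)=\frac{2q_k}{p_k}.\tag{1}$$

The average age of client $k$ is $\mathbb E[\Delta_k]=T/2+T/p_k$ [2, Theorem 2 with $M=1$]. Hence, $\rho=q/p$ is the largest possible difference between two values of $\mathbb E[\Delta_k]/T$, and $0\le v_k\le2\rho$.

## 5 Convergence Analysis

We first verify that $\beta$ determines the error floor. The split into an optimization error and a bias follows [3].

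**Assumption 1.** Each $F_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Given the past and $S_t$, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

Let $w^\circ$ minimize $\sum_kI_kF_k$. Let $V^2=\sigma^2+\max_k\|\nabla F_k(w^\circ)\|^2$, and let $G\ge\max_k\|\nabla F_k(w^*)\|$.

**Theorem 1.** *Let $Np\ge1$, $\gamma=48L^2/(p\mu^2)$ and $\eta_t=2/(\mu(t+\gamma))$. Every age rule satisfies*

$$\mathbb E\|w_t-w^\circ\|^2\le\frac{C}{t+\gamma},\qquad C=\max\Big\{\frac{112V^2}{p\mu^2},\,(\gamma+1)\|w_1-w^\circ\|^2\Big\}.$$

The proof is in Appendix A.

**Corollary 1.** *Under the same conditions,*

$$\mathbb E[F(w_t)]-F^*\le\frac{LC}{t+\gamma}+\frac{LG^2\beta^2}{\mu^2}.$$

*For every age rule, there are profiles and losses whose limiting gap is arbitrarily close to $G^2\beta^2/(8\mu)$.*

**Proof:** Strong convexity gives $\mu\|w^\circ-w^*\|\le\|\sum_k(I_k-\frac1N)\nabla F_k(w^*)\|\le G\beta$. The upper bound follows by smoothness. For the second claim, take $F_k(w)=\frac\mu2(w-c_k)^2$ with $c_k=\frac{G}{2\mu}\operatorname{sgn}(I_k-\frac1N)$. Then $|\nabla F_k(w^*)|\le G$ and $w^\circ-w^*=\frac G{2\mu}\sum_k|I_k-\frac1N|$. ∎

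Since $1/p$ is of the order of the largest possible normalized average age, the vanishing term has the form found in [2]. The remaining question is how small $\beta$ can be.

## 6 Heterogeneous Client Schemes

### 6.1 Age Weighted Update (AWU)

For a positive function $Q$ on $\{1,2,\dots\}$, extended by $Q(0)=0$, AWU uses $\alpha_k=Q(Y_k)/\sum_jQ(Y_j)$. Denote its bias by $\beta_N(Q)$.

**Theorem 2.** *Fix $p\in(0,1)$ and let $N\to\infty$.*

*(a) If $Q$ is fixed and not proportional to $r$, then $\liminf\beta_N(Q)>0$.*

*(b) If $Q(r)=r$, then $\beta_N(Q)=\rho/N+O(N^{-2})$.*

*(c) Over all positive functions, which may depend on $N$ and $p$,*

$$\inf_Q\beta_N(Q)=\Big(\frac{2}{3\sqrt3}+o(1)\Big)\frac{\rho^2}{N^2}.$$

*This asymptotic value is attained by the bounded nondecreasing function*

$$Q^*(r)=\frac{\min\{r,N/2\}}{N-\rho-\min\{r,N/2\}}.$$

The proof is in Appendix B. Part (a) covers every fixed bounded function, including the truncated square used in [2].

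**Remark 1.** Knowing its own rate does not let a client escape this barrier. If client $k$ uses a function $Q_{N,p_k}$ chosen according to $p_k$, then still $\liminf N^2\beta\ge\rho^2/(6\sqrt3)$; see the end of Appendix B. This includes normalized inverse probability weights.

### 6.2 Age Quantile Update (AQU)

Suppose $S\ne\emptyset$ and let $Z=\sum_jY_j$. For $x>0$, define

$$A(x)=\sum_{j:Y_j\le x}Y_j,\qquad B(x)=\sum_{j:Y_j>x}Y_j,\qquad W(x)=3B(x)-A(x).$$

The function $W$ is nonincreasing. Let $K$ be the least $x$ with $W(x)\le0$. In words, $K$ is the smallest reported age such that the ages up to $K$ make up at least three quarters of $Z$. AQU uses the weights

$$\alpha_k=Y_k\int_0^{1/K}P_k(u)\,du,\qquad P_k(u)=\prod_{j\ne k}(1-uY_j).\tag{2}$$

They require no knowledge of $N$ or $\lambda$, and can be computed in $O(|S|^2)$ arithmetic operations. For example, if six clients report with age $1$ and one with age $2$, then $K=1$. The six clients receive $5/42$ each, and the last receives $2/7$.

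Factors with $Y_j>K$ change sign in (2), so we must check that the weights form an average.

**Lemma 1.** *The weights (2) satisfy $\sum_k\alpha_k=1$ and $0\le\alpha_k\le\frac{3e}{2}Y_k/Z$.*

**Proof:** Since $\sum_kY_kP_k(u)=-\frac{d}{du}\prod_j(1-uY_j)$, the weights sum to $1-\prod_j(1-Y_j/K)$. This equals one because some $Y_j$ equals $K$.

For nonnegativity, fix $k\in S$, and let $A'$ and $B'$ be $A(K)$ and $B(K)$ with client $k$ omitted. If $B'=0$, the integrand is nonnegative, so assume $B'>0$. Then $B'>K$, and hence

$$A'\ge A(K)-K\ge3B'-K\ge2B'.$$

Define

$$H(u)=\prod_{j\ne k,\ Y_j\le K}(1-uY_j)e^{uY_j}\quad(0\le u\le 1/K),$$

and $H(u)=0$ for $u>1/K$. This function is nonnegative and nonincreasing. Expanding the product of the remaining factors shows that it differs from $1$ by at most $e^{uB'}-1$. Therefore, with $u_0=(\ln2)/B'$,

$$
\begin{aligned}
\int_0^{1/K}P_k(u)\,du&\ge\int_0^\infty H(u)e^{-uA'}(2-e^{uB'})\,du\\
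&\ge H(u_0)\Big(\frac2{A'}-\frac1{A'-B'}\Big)\ge0.
\end{aligned}
$$

The second inequality holds because $(H(u)-H(u_0))(2-e^{uB'})\ge0$ for all $u$.

For the upper bound, use $|1-y|\le e^{-y}$ on $[0,1]$ and $|1-y|\le e^{y/3}$ on $[0,\infty)$. For every $x>0$ and $0\le u\le1/x$, these give

$$|P_k(u)|\le e\cdot e^{-uA(x)+uB(x)/3}=e\cdot e^{-2uZ/3+uW(x)/3},\tag{3}$$

where the leading $e$ accounts for the omitted factor. Take $x=K$, use $W(K)\le0$, and integrate. ∎

In particular, no weight exceeds $4.1$ times its value under linear AWU.

**Theorem 3.** *The bias of AQU satisfies $\beta\le7e^{-Np/16}$. If $\lambda T\ge20$, it also satisfies $\beta\le7e^{-N\lambda T/14}$. Consequently, there is an absolute constant $c>0$ such that, for all $N$, $\lambda$ and $T$,*

$$\beta\le7e^{-cN\lambda T}.$$

**Proof:** Fix a deterministic $x\ge1$, and compare $\alpha_k$ with $\phi_k=Y_k\int_0^{1/x}P_k(u)\,du$. The latter is affine in each $Y_j$. By (1), its mean is the same for every client and every profile:

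$$\mathbb E[\phi_k]=\int_0^{1/x}(1-u)^{N-1}du=\frac{1-(1-1/x)^N}{N}.$$

Let $\delta=\sum_k|\alpha_k-\phi_k|$, which is zero when $S=\emptyset$. Since $\sum_k|I_k-\mathbb E[\alpha_k]|=\Pr(S=\emptyset)\le q^N$,

$$\sum_k\Big|I_k-\frac1N\Big|\le q^N+(1-1/x)^N+\mathbb E[\delta].\tag{4}$$

If $W(x)\le0$, then $K\le x$. Applying (3) at the threshold $K$ gives

$$\delta\le eZ\int_{1/x}^\infty e^{-2uZ/3}du=\frac{3e}2e^{-2Z/(3x)}.\tag{5}$$

If $W(x)>0$, then $K>x$. Applying (3) at the threshold $x$ gives

$$\delta\le eZe^{W(x)/(3x)}\int_0^\infty e^{-2uZ/3}du=\frac{3e}2e^{W(x)/(3x)}.\tag{6}$$

Set $\nu=2/(3x)$. Since $W(x)\ge-Z$, both cases yield

$$\delta\le\frac{3e}2e^{\nu W(x)}=\frac{3e}2\prod_j\chi(Y_j),\qquad
\chi(y)=\begin{cases}e^{-\nu y},&y\le x,\\ e^{3\nu y},&y>x.\end{cases}\tag{7}$$

Choose $x=8/p$, so that $\nu=p/12$. We have

$$\mathbb E[\chi(Y_j)]-1=\sum_{r\ge1}rp_j^2q_j^{r-1}\,\frac{\chi(r)-1}{r}.$$

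The ratio $(\chi(r)-1)/r$ is nondecreasing. The coefficients $rp_j^2q_j^{r-1}$ form the law of $R+R'-1$, where $R,R'$ are independent copies of $R_j$. This law decreases stochastically in $p_j$, so it suffices to consider $p_j=p$. In that case,

$$1-\mathbb E[e^{-\nu Y_j}]=\Big(\frac1{1-e^{-\nu}}+\frac qp\Big)^{-1}\ge\Big(\frac1\nu+\frac1p\Big)^{-1}=\frac p{13},$$

and

$$\mathbb E\big[e^{3\nu Y_j}\mathbf 1_{\{Y_j>x\}}\big]\le p^2e^p\sum_{r>8/p}e^{-3pr/4}\le\frac{p^2e^{p-6}}{1-e^{-3p/4}}\le\frac{pe^{-5}}{1-e^{-3/4}}<\frac p{75}.$$

Thus $\mathbb E[\chi(Y_j)]\le1-p/16$. By independence, $\mathbb E[\delta]\le\frac{3e}2e^{-Np/16}$, and (4) gives the first bound.

For the second bound, take $x=1$. If $W(1)\le0$, then $\delta=0$, since either $K=1$ or $S=\emptyset$. By (6), inequality (7) therefore holds for every $\nu\ge1/3$. With $\nu=\lambda T/7$ and $\lambda T\ge20$,

$$\mathbb E[\chi(Y_j)]\le q+q^{1/7}+\sum_{r\ge2}q^{r-1-3r/7}\le4q^{1/7}\le e^{-\lambda T/14},$$

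and (4) applies again. The last claim follows because $p\ge\lambda T/21$ when $\lambda T\le20$. ∎

**Remark 2.** Replacing $K$ by $\max_jY_j$ in (2) avoids all negative factors and gives the permute-and-flip weights. However, it loses the exponential rate. For the profile $(p,1,\dots,1)$, it gives

$$1-NI_1=\sum_{r\ge1}rp^2q^{r-1}(1-1/r)^N.$$

For fixed $p$, the term $r=\lceil\sqrt N\rceil$ alone forces $\beta\ge e^{-O(\sqrt N)}$.

### 6.3 A Limit for All Age Rules

A general age rule may also use $N$, $\lambda$, the client identities and the ages of the silent clients. This improves the exponent by at most a constant factor.

**Theorem 4.** *If $\Lambda=N\lambda T\ge1$, then every age rule has $\beta\ge e^{-16\Lambda}$.*

**Proof:** First suppose $N\ge2e^\Lambda$, and consider the profile $(1,p,\dots,p)$. Client 1 is the only reporting client with probability $q^{N-1}\ge e^{-\Lambda}$. Hence $\beta\ge e^{-\Lambda}-1/N\ge e^{-\Lambda}/2$, which suffices.

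Now suppose $N<2e^\Lambda$. The idea is that a client with $p_1<1/N$ cannot have influence $1/N$, and analyticity carries part of this error to the allowed rates.

Consider the profiles $(1-e^{-s},1,\dots,1)$ with $s\ge\lambda T$. All other clients always report with age one. So client 1, on reporting with age $r$, receives a weight $a(r)\in[0,1]$ that does not depend on $s$. Define

$$f(z)=\frac1{N^2}\sum_{r\ge1}(r-Na(r))e^{-rz/N},\qquad\operatorname{Re}z>0.$$

By (1), $1-NI_1=4N^2\sinh^2(s/2)f(Ns)$. Since $4N^2\sinh^2(s/2)\ge\Lambda^2\ge1$,

$$|f(z)|\le N\beta\qquad\text{for real }z\ge\Lambda.\tag{8}$$

The bounds $\sum_rre^{-rs}\le s^{-2}$ and $\sum_re^{-rs}\le s^{-1}$, valid for all $s>0$, give

$$|f(z)|\le20\qquad\text{for }\operatorname{Re}z\ge1/4.\tag{9}$$

Moreover, with $s_0=1/(2N)$ and $1/(e^{s_0}-1)\ge1/s_0-1/2$, the constraint $a(r)\le1$ gives

$$f(1/2)\ge\frac{1}{N^2(e^{s_0}-1)}\Big(\frac1{1-e^{-s_0}}-N\Big)\ge\frac{(2N-\frac12)(N+\frac12)}{N^2}\ge2.$$

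On the strip $0\le\operatorname{Re}\zeta\le\pi/2$, consider $g(\zeta)=f(\frac14+(\Lambda-\frac14)\sin\zeta)$. Here $\operatorname{Re}\sin\zeta\ge0$, so $|g|\le20$ by (9). On the right edge, $\sin\zeta$ is real and at least one, so $|g|\le N\beta$ by (8). Hadamard's three lines theorem, at the real point where $g=f(1/2)$, yields

$$2\le20^{1-\omega}(N\beta)^\omega,\qquad\omega=\frac2\pi\arcsin\frac1{4\Lambda-1}\ge\frac1{2\pi\Lambda}.$$

Therefore $N\beta\ge20\cdot10^{-2\pi\Lambda}\ge20e^{-15\Lambda}$. The result follows from $N<2e^\Lambda$. ∎

## 7 Optimal Design Parameters

We now choose the deadline for a prescribed bias.

**Corollary 2.** *For $0<\epsilon<e^{-16}$, the infimum of the deadlines at which some age rule has $\beta\le\epsilon$ is*

$$\Theta\Big(\frac{\log(1/\epsilon)}{N\lambda}\Big),$$

*with absolute constants. AQU attains this order.*

**Proof:** Theorem 3 gives sufficiency, and Theorem 4 gives necessity when $N\lambda T\ge1$. If $N\lambda T<1$, the allowed profiles include those for $N\lambda T=1$, so $\beta\ge e^{-16}>\epsilon$. ∎

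**Remark 3.** At this deadline, the cost metrics of [2] are also small. The expected number of rounds per successful update is at most $1/(1-e^{-N\lambda T})$. At most $NT$ client time is wasted per round, so the resource wastage per update is $O(\log(1/\epsilon)/\lambda)$, regardless of $N$.

**Remark 4.** Plain averaging needs a deadline that is longer by a factor of order $N$. For even $N$, give half of the clients probability $p$ and the others probability one. By Jensen's inequality, the slow half has total influence at most $p/(1+p)$. Hence $\beta\ge q/(1+p)\ge e^{-\lambda T}/2$.

## 8 Conclusion

We have determined how well client heterogeneity can be corrected by averaging according to age. For a fixed deadline, the best AWU leaves a worst-case optimality gap of order $N^{-4}$, whereas AQU makes this gap exponentially small in $N$. No age rule improves the order of the exponent. The constants in Theorems 3 and 4 do not match, and the exact constant remains open. Our guarantee for AQU is useful when many clients report in each round, and we have not evaluated the scheme experimentally.

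## A Proof of Theorem 1

Let $\mathcal F_t$ be the history before round $t$, which determines $w_t$ and the age vector $R(t)$. Write $\|\cdot\|_2$ for the root mean square norm. Set $e_t=w_t-w^\circ$ and $\varepsilon_t=\mathbb E\|e_t\|^2$. Decompose the aggregated gradient as $g_t=u_t+z_t+\xi_t$, where $\xi_t$ is the gradient noise and

$$u_t=\sum_k\alpha_k(t)\big(\nabla F_k(w_t)-\nabla F_k(w^\circ)\big),\qquad z_t=\sum_k\alpha_k(t)\nabla F_k(w^\circ).$$

Then $\mathbb E[z_t]=0$, $\|z_t\|_2\le V$ and $\|g_t\|_2\le L\sqrt{\varepsilon_t}+V$. A round succeeds with probability at least $1-e^{-Np}\ge1/2$, independently of $\mathcal F_t$. Strong convexity thus gives $\mathbb E\langle e_t,u_t\rangle\ge\mu\varepsilon_t/2$, and

$$\varepsilon_{t+1}\le(1-\mu\eta_t)\varepsilon_t+2\eta_t|\mathbb E\langle e_t,z_t\rangle|+\eta_t^2\|g_t\|_2^2.\tag{10}$$

The transition operator of one age process is $\mathcal Pf(r)=p_kf(1)+q_kf(r+1)$. For mean zero $f$,

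$$\|\mathcal Pf\|_2^2=q_k^2\operatorname{Var}f(R_k+1)\le q_k\sum_{r\ge1}p_kq_k^rf(r+1)^2\le q\|f\|_2^2.$$

The operator of the age vector is the tensor product of these operators. Splitting each factor space into constants and mean zero functions shows that it also contracts mean zero functions by $\sqrt q$. Hence

$$\|\mathbb E[z_t\mid\mathcal F_{j+1}]\|_2\le q^{(t-j-1)/2}V\qquad(j<t).$$

We now use induction, the case $t=1$ being immediate. Suppose the claim holds up to $t$. Then $\|g_j\|_2\le y+V$ for $j\le t$, where $y^2=L^2C/\gamma$. Let $a=2/p$, so that $1/(1-\sqrt q)\le a\le\gamma$. Expanding $e_t=e_1-\sum_{j<t}\eta_jg_j$ and using $\eta_{t-\ell}\le\eta_t(1+\ell/\gamma)$, we get

$$|\mathbb E\langle e_t,z_t\rangle|\le\eta_t(y+V)V\sum_{\ell\ge1}\Big(1+\frac\ell\gamma\Big)q^{(\ell-1)/2}\le2a\eta_t(y+V)V.$$

By $a\ge2$ and the choices of $\gamma$ and $C$,

$$4a(y+V)V+(y+V)^2\le3ay^2+7aV^2\le\mu^2C/4.$$

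With $n=t+\gamma$, (10) now gives $\varepsilon_{t+1}\le(1-2/n)C/n+C/n^2\le C/(n+1)$. ∎

## B Proof of Theorem 2

Let $X_k=Q(Y_k)$ and $\psi_k(s)=-\log\mathbb E[e^{-sX_k}]$. From $1/x=\int_0^\infty e^{-sx}ds$ and independence, with $h=1/N$,

$$N\,\mathbb E[\alpha_k]=\int_0^\infty\psi_k'(h\tau)e^{-\Psi(\tau)}d\tau,\qquad\Psi(\tau)=\sum_j\psi_j(h\tau).\tag{11}$$

### B.1 The bias of $Q^*$ and of the linear function

All error terms here are uniform over profiles, since the moments of the $Y_k$ are uniformly bounded for fixed $p$. Multiplying $Q^*$ by $N-\rho$, which leaves the weights unchanged, gives

$$X_k=Y_k+(h+\rho h^2)Y_k^2+h^2Y_k^3+O(h^3Y_k^4).$$

This also holds when $Y_k>N/2$, since the error term then dominates the others. With $y_k=\mathbb E[Y_k^3]$, the first three cumulants of $X_k$ are

$$
\begin{aligned}
\kappa_1&=1+(h+\rho h^2)(1+v_k)+h^2y_k+O(h^3),\\
\kappa_2&=v_k+2h(y_k-1-v_k)+O(h^2),\\
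\kappa_3&=y_k-3v_k-1+O(h).
\end{aligned}
$$

The fourth derivative of $\psi_k$ is uniformly bounded on $[0,1]$, because the moments of $X_k$ are bounded and $\mathbb E[e^{-sX_k}]\ge e^{-\mathbb E[X_k]}$ there. Let $\bar v=\frac1N\sum_jv_j$. For $\tau\le\tau_N=\log^2N$, Taylor's theorem gives

$$
\begin{aligned}
\psi_k'(h\tau)&=\kappa_1-h\tau\kappa_2+\tfrac12h^2\tau^2\kappa_3+O(h^3\tau^3),\\
e^{-\Psi(\tau)}&=e^{-\tau}\Big[1-h\big((1+\bar v)\tau-\tfrac12\bar v\tau^2\big)+O\big(h^2(1+\tau^4)\big)\Big].
\end{aligned}
$$

The part of (11) beyond $\tau_N$, summed over $k$, is at most $Ne^{-\Psi(\tau_N)}=O(h^3)$. The integrals $m_i=\int_0^{\tau_N}\tau^ie^{-\Psi}d\tau$ satisfy

$$m_0=1-h+O(h^2),\qquad\frac{m_1}{m_0}=1+h(\bar v-1)+O(h^2),\qquad\frac{m_2}{m_0}=2+O(h).$$

On substituting into (11), the terms in $y_k$ cancel, leaving

$$N\,\mathbb E[\alpha_k]=m_0\big[1+h+h^2(\rho+1)+h^2v_k(\rho-\bar v)\big]+O(h^3).$$

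Subtracting the average over $k$ and using $\Pr(S=\emptyset)\le q^N$, we obtain

$$NI_k-1=h^2(v_k-\bar v)(\rho-\bar v)+O(h^3).$$

Write $\bar v=2\rho\theta$. Since $v_k\in[0,2\rho]$, convexity gives $\frac1N\sum_k|v_k-\bar v|\le4\rho\theta(1-\theta)$, with equality when every $v_k$ is an endpoint. Therefore,

$$\beta_N(Q^*)\le h^2\rho^2\max_{\theta\in[0,1]}4\theta(1-\theta)|1-2\theta|+O(h^3)=\frac{2\rho^2}{3\sqrt3N^2}+O(N^{-3}).$$

For $Q(r)=r$, we have $\kappa_1=1$ and $\kappa_2=v_k$. The same calculation to first order gives $NI_k-1=-h(v_k-\bar v)+O(h^2)$. Maximizing over profiles proves (b).

### B.2 The lower bounds

Let $Q_N$ be any positive functions, scaled so that $Q_N(1)=1$, and write $\beta_N=\beta_N(Q_N)$. We use the notation $\langle f\rangle=\int_0^\infty f(\tau)e^{-\tau}d\tau$.

*Step 1: two mixtures of slow and fast clients.* Fix $p'\in[p,1)$, and let $X$ and $\psi$ belong to a client with probability $p'$. The function

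$$D_N(\tau)=N\psi(\tau/N)-\tau$$

is concave and vanishes at zero. Give $\theta N$ clients probability $p'$ and the others probability one, where $0<\theta<1$. By (11), each fast client has influence $\langle e^{-\theta D_N}\rangle/N$. With $f_\theta(x)=(1-e^{-\theta x})/\theta$, this implies

$$|\langle f_\theta(D_N)\rangle|\le\frac{\beta_N}{2\theta(1-\theta)}.\tag{12}$$

Choose multiples $\theta_1,\theta_2$ of $1/N$ that tend to $\frac12-\frac1{2\sqrt3}$ and $\frac12+\frac1{2\sqrt3}$, respectively. Let $J_N=f_{\theta_1}-f_{\theta_2}$, so that

$$J_N(0)=0,\qquad J_N'(x)=e^{-\theta_1x}\big(1-e^{-(\theta_2-\theta_1)x}\big).$$

For large $N$, we have $\theta_2-\theta_1\ge\theta_1\ge1/5$. Then $J_N'(x)$ has the sign of $x$ and $|J_N'|\ge\theta_1|f_{\theta_1}f_{\theta_1}'|$, so $J_N\ge f_{\theta_1}^2/10$. Since $\theta_i(1-\theta_i)\to1/6$, (12) yields

$$\tfrac1{10}\langle f_{\theta_1}(D_N)^2\rangle\le\langle J_N(D_N)\rangle\le(6+o(1))\beta_N.\tag{13}$$

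*Step 2: vanishing bias forces linearity.* Suppose $\beta_N\to0$ along a subsequence. By (13), $D_N\to0$ locally in measure, and by concavity the convergence is pointwise on $(0,\infty)$. At $\tau=1$, this says that $N\,\mathbb E[1-e^{-X/N}]\to1$. Put $U_N(r)=N(1-e^{-Q_N(r)/N})\ge0$. Since $p'$ was arbitrary,

$$\sum_{r\ge1}U_N(r)z^{r-1}\to(1-z)^{-2}\qquad\text{for all }z\in(0,q].$$

These power series are uniformly bounded on $|z|\le q$. By Vitali's theorem their coefficients converge, so $U_N(r)\to r$. Hence

$$Q_N(r)\to r\qquad\text{for every }r.\tag{14}$$

This proves (a).

*Step 3: a limiting function.* Suppose $N^2\beta_N\to b<\infty$ along a subsequence, and take $p'=p$. Let $d_N=ND_N$ and $g_N=Nf_{\theta_1}(D_N)$. By (13), $\langle g_N^2\rangle$ is bounded. Thus, every fixed interval contains a sequence of points at which $d_N$ stays bounded.

By concavity, the $d_N$ are locally uniformly bounded on $(0,\infty)$, and a further subsequence converges pointwise to a concave function $d$. Since $d_N(\tau)\ge\tau d_N(1)$ for $\tau\le1$, we have $d(0+)\ge0$.

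Now $g_N\to d$ pointwise, the $g_N$ are uniformly integrable, and $\langle g_N\rangle\to0$ by (12). Also, $N^2J_N(D_N)\to d^2/(2\sqrt3)$ pointwise. Using Fatou's lemma in (13), we conclude that

$$\langle d\rangle=0,\qquad\langle d^2\rangle\le12\sqrt3\,b.\tag{15}$$

*Step 4: the limit is curved.* For an independent copy $X'$ of $X$,

$$-d_N''(\tau)=-\psi''(\tau/N)\ge\tfrac12\mathbb E\big[(X-X')^2e^{-\tau(X+X')/N}\big].$$

By (1), (14) and Fatou's lemma, the lower limit of the right side is at least $2\rho$, uniformly for bounded $\tau$. Therefore $u(\tau)=d(\tau)+\rho\tau^2$ is concave. As $u(0+)\ge0$, the ratio $u(\tau)/\tau$ is nonincreasing.

Let $\ell(\tau)=1+\tau-\tau^2/2$. On $(0,\infty)$ it changes sign once, from positive to negative, and

$$\langle\tau\ell\rangle=0,\qquad\langle\tau^2\ell\rangle=-4,\qquad\langle(\ell-1)^2\rangle=2.$$

The first identity and the monotonicity of $u(\tau)/\tau$ give $\langle u\ell\rangle\ge0$. Hence $\langle d(\ell-1)\rangle=\langle d\ell\rangle\ge4\rho$, and the Cauchy–Schwarz inequality gives $\langle d^2\rangle\ge8\rho^2$. By (15), $b\ge2\rho^2/(3\sqrt3)$. Together with B.1, this proves (c). ∎

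For Remark 1, scale the scores so that a client with probability one has score one. Steps 1 and 3 are then unchanged. Under the law tilted by $e^{-sX}$, the event $X>0$ has probability at most $p$, so Cauchy–Schwarz gives $-\psi''(s)\ge\rho\,\psi'(s)^2$. Also, $\psi'(\tau/N)=1+d_N'(\tau)/N\to1$ locally uniformly. Step 4 therefore applies with $\rho/2$ in place of $\rho$, without using Step 2.
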